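# How Fast Permutation MCMC on a Finite State Space Converges for a Fixed Random Stream, with an Application to Parallel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an irreducible, aperiodic Markov chain on a finite state space is simulated by Neal's "permutation MCMC" method, with real-valued auxiliary variables and a stream of independent uniform shifts. Averaged over the stream, the state converges geometrically. I ask how fast it converges conditional on the stream, which is what matters when many chains share one. Start the state from any distribution other than equilibrium, and the auxiliary variables uniformly. I show that after $n$ transitions, the mean squared error in the conditional probability of an event, maximized over events in the extended state space, is $\exp(-(\kappa+o(1))\,n^{1/3})$. For reversible chains and even $n$, the same formula gives the mean squared total variation error for the state itself. The constant is $\kappa=3.217\ldots\times\sigma^{2/3}$, where $\sigma^2$ is a variance computed explicitly from the transition probabilities. When $\sigma=0$, these errors are at least of order $n^{-2}$. When $\sigma>0$, any number $K$ of chains sharing a stream are jointly ergodic. However, for reversible chains observed at even times, averages over the chains become as accurate as averages of $K$ independent draws only after $(1+o(1))(\log K/\kappa)^3$ transitions. With separate streams, $O(\log K)$ transitions suffice.

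## 1 Introduction

Convergence results for Markov chain Monte Carlo (MCMC) usually describe an average over the random numbers that drive the simulation. Neal (2012) introduced a way of simulating a chain in which these numbers determine a volume-preserving bijection of an extended state space. Both uses that he proposed for this "permutation MCMC" method keep the random numbers fixed while the starting point varies. In parallel simulation, $K$ chains share one stream, so as $K$ grows their histogram approaches the distribution of the state *conditional on the stream*. In importance sampling, the stream is drawn once and becomes part of the definition of the sampler.

In this paper, I ask how fast this conditional distribution converges. I answer the question in mean square for Neal's general map for a discrete distribution, applied repeatedly with one irreducible, aperiodic transition matrix on a finite set. The convergence on the extended space is never geometric. Outside an explicit degenerate class, where it is at best polynomial, the error is $\exp(-(\kappa+o(1))n^{1/3})$, for a positive constant $\kappa$ that I find exactly. For reversible chains, this rate is visible in the original state at even times.

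The cause is that Neal's map exchanges its two auxiliary variables at every transition. The logarithm of the factor by which it stretches them is therefore an alternating sum, which behaves like a random walk without drift. Nearby chains cannot coalesce, but they do not separate at an exponential rate either.

One application is to parallel simulation. Neal asked whether chains sharing a stream are jointly ergodic. For the map considered here, I show that they are, outside the degenerate class. Sharing a stream nevertheless has a cost. For reversible chains observed at even times, the burn-in needed to get the full benefit of $K$ chains grows as $(\log K)^3$.

Murray and Elliott (2012) gave conditions for ergodicity of a single chain driven by closely related maps. Such maps are now used in variational inference (Diluvi, Bloem-Reddy, and Campbell, 2024). The nearest result that I know for a fixed random stream is due to Xu and Campbell (2025). They prove, without a rate, that a mixture over the number of transitions converges. For a fixed number of transitions they average over independent streams, and their bound does not give convergence with one stream.

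Reducing a fixed-stream problem to the motion of two points is standard for random dynamical systems (Dolgopyat, Kaloshin, and Koralov, 2004; DeWitt and Dolgopyat, 2025). It has been used to prove exponential mixing when there is a positive Lyapunov exponent (Blumenthal, Coti Zelati, and Gvalani, 2023; DeWitt and Dolgopyat, 2024). Blumenthal and Zhang (2026) obtain polynomial lower bounds from a neutral fixed point, and leave upper bounds in that setting open. Here both Lyapunov exponents vanish, since the derivatives preserve a pair of axes, an exceptional case in the theory of Furstenberg (1963). The exponent $1/3$ and the form of $\kappa$ are those found by Donsker and Varadhan (1979) for the range of a random walk. Most of the work below goes into showing that no other mechanism is slower, whatever symmetries the chain has.

## 2 Viewing permutation MCMC as a random stretching of rectangles

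Let $T$ be an irreducible, aperiodic transition matrix on a finite ordered set $\mathcal X$, with equilibrium distribution $\pi$ and reversal $\widetilde T(x',x)=\pi(x)T(x,x')/\pi(x')$. The extended state space is
$$\Omega=\{(x,u,y):\ x\in\mathcal X,\ 0\le u<1,\ 0\le y<\pi(x)\}.$$
It has one rectangular *sheet* for each $x$. Area on these sheets is a probability measure, $\mu$.

For each $x$, divide $[0,1)$ into consecutive half-open intervals $I(x,x')$ of lengths $T(x,x')$. Define intervals $\widetilde I(x',x)$ from $\widetilde T$ in the same way. When $T(x,x')>0$, put
$$h(x,x')=\log\frac{T(x,x')}{\pi(x')}=\log\frac{\widetilde T(x',x)}{\pi(x)},$$
and for $u\in I(x,x')$ put
$$\Phi(x,u,y)=\Big(x',\ \ \min\widetilde I(x',x)+e^{h(x,x')}y,\ \ e^{-h(x,x')}\big(u-\min I(x,x')\big)\Big).\tag{1}$$
This sends the rectangle $\{x\}\times I(x,x')\times[0,\pi(x))$ onto $\{x'\}\times\widetilde I(x',x)\times[0,\pi(x'))$. It is a bijection of $\Omega$ that preserves $\mu$, and its inverse is the map built in the same way from $\widetilde T$.

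Let $\theta_s$ add $s$ to $u$ modulo one. The simulation in equations (22) to (24) of Neal (2012) is
$$\omega_{i+1}=\theta_{s_i}\Phi(\omega_i),\qquad \omega_i=(x_i,u_i,y_i),\tag{2}$$
where the *stream* $s=(s_0,s_1,\ldots)$ consists of independent uniform variables, independent of $\omega_0$.

Suppose that $u_0$ is uniform and independent of $(x_0,y_0)$. The $u_i$ are then independent and uniform, so the *path* $x_0,x_1,\ldots$ is a Markov chain with matrix $T$. For $i\ge1$, the ratio $z_i=y_i/\pi(x_i)$ is the relative position of $u_{i-1}$ in its interval. Hence $z_i$ is uniform given the whole path, and $\omega_i$ is uniform on its sheet given $x_0,\ldots,x_i$. These facts also hold for $i=0$ if $\omega_0$ is uniform on its sheet.

For a displacement $d=(a,b)$, write $|d|=\max(|a|,|b|)$ and $\omega+d=(x,\ u+a \bmod 1,\ y+b)$. A second chain, started at $\omega_0+d$ and driven by the same stream, stays at $\omega_i+d_i$ until an interval endpoint separates it from the first. By (1), the displacement $d_i=(a_i,b_i)$ is
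$$d_i=\begin{cases}(ae^{-S_i},\ be^{S_i})& i\text{ even}\\ (be^{S_i},\ ae^{-S_i})& i\text{ odd}\end{cases}
\qquad\text{where}\quad S_n=\sum_{i=0}^{n-1}(-1)^i\,h(x_i,x_{i+1}).\tag{3}$$

To see that $S$ has no drift, let $g$ solve
$$g(x)+\sum_{x'}T(x,x')g(x')=\sum_{x'}T(x,x')h(x,x').$$
The solution exists and is unique, since $-1$ is not an eigenvalue of $T$. Define
$$m(x,x')=h(x,x')-g(x)-g(x'),\qquad \sigma^2=\sum_{x,x'}\pi(x)T(x,x')\,m(x,x')^2.\tag{4}$$
Write $m_i=m(x_i,x_{i+1})$. Then $M_n=\sum_{i<n}(-1)^im_i$ is a martingale, and $|S_n-M_n|\le2\max|g|$ by telescoping. In equilibrium $\sigma^2=\lim E[S_n^2]/n$, so $T$ and $\widetilde T$ have the same $\sigma$.

The degenerate case $\sigma=0$ occurs exactly when $T(x,x')/\pi(x')$ has the form $c(x)c(x')$ on the possible transitions. Simple random walks on graphs are of this kind. A matrix with all entries positive has $\sigma>0$ unless every row equals $\pi$.

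As an example, take the chain in Neal's equation (25):
$$T=\begin{bmatrix}1/3&1/3&1/3\\0&0&1\\1/3&0&2/3\end{bmatrix},\qquad \pi=(3/10,\ 1/10,\ 6/10).$$
With the states numbered from zero, $m(0,1)=\log2$ and $m(0,2)=-\log 2$, and $m$ vanishes on the other possible transitions. Thus $\sigma^2=(\log2)^2/5$.

The range of $S$ measures how much of a path is left undetermined by the stream.

**Proposition 1.** *Let $\omega_0$ have distribution $\mu$. Let $p_n$ be the conditional probability, given the stream, of the path $x_0,\ldots,x_n$ that occurs, and let $R_n=\max_{i\le n}S_i-\min_{i\le n}S_i$. Then almost surely*
$$R_n\ \le\ -\log p_n\ \le\ R_n+O(\log n).$$
*If $\sigma>0$, then $-\log p_n/(\sigma\sqrt n)$ converges in distribution to the range of standard Brownian motion on $[0,1]$.*

Appendix A has the proof. A run of length $n$ thus takes only about $\sqrt n$ digits of randomness from its own starting point.

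## 3 The rate of convergence for a fixed stream

Draw $x_0$ from a distribution $\nu\ne\pi$, which may be a point mass, and draw $\omega_0$ uniformly from the sheet of $x_0$. Since the maps preserve volume, the conditional distribution of $\omega_n$ never gets closer to $\mu$ in total variation. The probability of each event can still converge, as can the distribution of $x_n$. I measure these errors by
$$\varepsilon_n=\sup_{A}\,E\Big[\big(\Pr(\omega_n\in A\mid s)-\mu(A)\big)^2\Big],\qquad
\delta_n=E\Big[\big\|\Pr(x_n\in\cdot\mid s)-\pi\big\|_{TV}^2\Big],$$
where $A$ ranges over Borel subsets of $\Omega$. Note that $\delta_n\le|\mathcal X|^2\varepsilon_n/4$.

Let $\lambda=(3.14159\ldots)^2/2$, the lowest Dirichlet eigenvalue of $-\frac12\,d^2/dx^2$ on an interval of length one, and define
$$\kappa=\min_{\rho>0}\Big(\rho+\frac{\lambda\sigma^2}{\rho^2}\Big)=\frac32\,(2\lambda\sigma^2)^{1/3}.\tag{5}$$

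**Theorem 2.** *Let $T$ be irreducible and aperiodic on a finite set, and let $\nu\ne\pi$.*

*(a) As $n\to\infty$, $\ \varepsilon_n=\exp\big(-(\kappa+o(1))\,n^{1/3}\big)$.*

*(b) If $T$ is reversible, then $\delta_n=\exp\big(-(\kappa+o(1))\,n^{1/3}\big)$ as $n\to\infty$ through even values.*

*(c) If $\sigma=0$, there is a $c>0$ with $\varepsilon_n\ge c/n^2$ for all $n\ge1$. If $T$ is also reversible, the same holds for $\delta_n$ at even $n$.*

For the three-state example above, $\kappa\approx1.47$.

The restriction to even $n$ cannot simply be removed. If every row of $T$ equals $\pi$, equation (2) gives $u_{i+2}=u_i+s_{i+1}$ modulo one. Then $\delta_n=0$ for odd $n$, while $\delta_n$ has the same positive value for all even $n\ge2$. This chain reaches equilibrium in one step when simulated in the usual way, yet it never converges for a fixed stream.

The proof uses two chains sharing a stream, with bars marking the second. For a function $G$ on $\Omega^2$, define
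$$UG(\omega,\bar\omega)=G(\Phi\omega,\Phi\bar\omega),\qquad \Pi G(\omega,\bar\omega)=\int_0^1G(\theta_s\omega,\theta_s\bar\omega)\,ds,\qquad P=\Pi U\Pi.$$
On $L^2(\mu^2)$, $U$ is unitary and $\Pi$ is an orthogonal projection. Both are contractions of $L^1$ and $L^\infty$. The adjoint $P^*$ is the operator $P$ built from $\widetilde T$, so $P$ is self-adjoint when $T$ is reversible.

Let $f(\omega)=\nu(x)/\pi(x)-1$, and let $F=f\otimes f$, meaning $F(\omega,\bar\omega)=f(\omega)f(\bar\omega)$. Since $\Pi F=F$, for any bounded $\phi$ we have
$$E\Big[\Big(E[\phi(\omega_n)\mid s]-\int\phi\,d\mu\Big)^2\Big]=E\Big[\Big(\int f(\omega_0)\phi(\omega_n)\,d\mu(\omega_0)\Big)^2\Big]=\langle F,P^n(\phi\otimes\phi)\rangle.\tag{6}$$

Here is the informal reason for the theorem. By (3), the *depth* $-\log|ab|$ of a nearby pair is conserved while the chains stay together. Pairs of depth $R$ have measure roughly $e^{-R}$. Such a pair stays together while $S$ remains in an interval of length $R$, which it does for $n$ steps with probability roughly $\exp(-\lambda\sigma^2n/R^2)$. Maximizing the product over $R=\rho n^{1/3}$ gives (5).

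Appendix B proves the lower bounds along these lines. For the upper bound, one must also deal with chains that are far apart but correlated, and with chains that separate and meet again. I do this by viewing $\phi\otimes\phi$ as a positive semidefinite kernel. An operator inequality then lets us require the two chains to be close at any chosen time, at the cost of a constant factor. Doing this at intervals of a large multiple of $n^{2/3}$ has a negligible total cost. All that is then needed about separated chains is a limit theorem with no rate. That theorem is proved in Appendices C and D, and Appendix E completes the argument.

## 4 Application to parallel simulation

Consider $K$ chains that all follow (2) with the same stream. The following result, proved in Appendix C, answers Neal's question about joint ergodicity when $\sigma>0$.

**Theorem 3.** *If $\sigma>0$, then for every $K$ the joint chain on $\Omega^K$ is ergodic with respect to $\mu^K$.*

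Some condition is needed. When every row of $T$ equals $\pi$, the differences $u_i-\bar u_i$ modulo one repeat with period two.

Now start the $K$ chains independently, each as in Section 3. Estimate the expectation of a function $\phi$ on $\mathcal X$ by its average, $\hat\phi$, over the $K$ states at time $n=n(K)$. We may take $E_\pi\phi=0$, so that independent draws from $\pi$ would give $K\,E[\hat\phi^2]=\operatorname{Var}_\pi\phi$.

**Corollary 4.** *Suppose $\sigma>0$. Let $n_K=(\log K/\kappa)^3$, fix $0<\epsilon<1$, and let $K\to\infty$.*

*(a) If $n\ge(1+\epsilon)n_K$, then $K\,E[\hat\phi^2]\to\operatorname{Var}_\pi\phi$ for every $\phi$ with mean zero.*

*(b) If $T$ is reversible, $n$ is even, and $n\le(1-\epsilon)n_K$, then $K\,E[\hat\phi^2]\to\infty$ for $\phi=\nu/\pi-1$.*

*Proof.* The chains are independent given the stream, so by (6),
$$K\,E[\hat\phi^2]=E[\phi(x_n)^2]+(K-1)\,\langle F,P^n(\phi\otimes\phi)\rangle.$$
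In (a), the first term tends to $\operatorname{Var}_\pi\phi$. The second is at most $4K\delta_n\max\phi^2$, which tends to zero by Theorem 2(a). In (b), the inner product is $\|P^{n/2}F\|_2^2$, which is non-increasing in even $n$. Apply the lower bound (9) of Appendix B at the largest even $n\le(1-\epsilon)n_K$. ∎

With separate streams, the inner product is replaced by a squared bias that decays geometrically, so $O(\log K)$ transitions suffice. With a shared stream, the leading term of the burn-in time depends on $T$ only through $\sigma$, and is proportional to $1/\sigma^2$.

## 5 The roles of the stream and the starting point

The slow rate comes from exchanging the auxiliary variables, and is not forced by preservation of volume. In the classical baker's map representation of a Markov chain, the relative position of $u_i$ in its interval becomes the next value of $u$. The state then has exactly the distribution $\nu T^n$, whatever shifts are added. But that map uses up the digits of $u_0$ at a linear rate. Proposition 1 shows that Neal's map is far more economical, and Theorem 2 gives the price.

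Theorem 2 concerns the mean square over streams. When $\sigma>0$, the Borel–Cantelli lemma gives a total variation error for $x_n$ of at most $\exp(-(\kappa/2-o(1))n^{1/3})$ for almost every stream. I have not proved a matching almost sure lower bound. Nor have I proved lower bounds on $\delta_n$ for odd $n$ or for non-reversible chains.

All the results assume exact arithmetic, and the proof of the upper bound gives no rate for the $o(1)$ term. They do not cover cyclic scans through different transition matrices, Neal's separate map for Metropolis–Hastings updates, or continuous state spaces. For a scan of even length the alternating sum in (3) can have a drift, so the answer there may be different.

## Appendix A: Proof that the probability of a path is governed by the range of $S$

Throughout the appendices, $\alpha$ is the smallest positive entry of $T$, $\widetilde T$, and $\pi$, so that $\alpha\le e^h\le1/\alpha$. The integer $\ell\ge2$ is chosen so that $T^j$ has all entries positive for every $j\ge\ell-1$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $T$ and $\nu$.

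I use two standard facts about a martingale with bounded increments. It almost surely either converges, or has upper limit $+\infty$ and lower limit $-\infty$ (Durrett, 2019, Theorem 4.3.1). If the averages of its conditional variances tend almost surely to a constant $\sigma^2>0$, then its first $n$ steps, divided by $\sigma\sqrt n$, converge as a process to standard Brownian motion (Brown, 1971). Parts (ii) and (iii) below are small-deviation estimates of a familiar kind (Mogul'skii, 1974).

**Lemma 5.** *Suppose $\sigma>0$. From any initial state:*

*(i) The rescaled process $S$ converges to Brownian motion, and $S$ is almost surely unbounded above and below.*

*(ii) The probability that $S_0,\ldots,S_t$ all lie in a given interval of length at most $R$ is at most $2\exp(-\lambda\sigma^2t/R^2)+o(1)$ as $t\to\infty$, uniformly in $R$ and in the interval.*

*(iii) For any $\rho>0$ and any state $x^\circ$,*
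$$\Pr\big(|S_i|\le\rho n^{1/3}/2\text{ for all }i\le n,\ \ x_n=x^\circ\big)\ \ge\ \exp\big(-(\lambda\sigma^2/\rho^2+o(1))\,n^{1/3}\big).$$

*Proof.* The average conditional variance of $M$ tends to $\sigma^2$ by the ergodic theorem. Also, $M$ cannot converge, since every possible transition occurs infinitely often. As $S-M$ is bounded, (i) follows.

The sine series for Brownian motion killed on leaving $(-1/2,1/2)$ gives two bounds. From any point, it survives to time $\Lambda$ with probability at most $2e^{-\lambda\Lambda}$. From any point of $[-1/4,1/4]$, it survives to time $\Lambda\ge1$ and ends in $(-1/4,1/4)$ with probability at least $ce^{-\lambda\Lambda}$.

The joint distribution function of the maximum and negated minimum of Brownian motion is continuous. The corresponding distribution functions for the rescaled $S$ therefore converge uniformly, and the first bound gives (ii).

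For (iii), put $R=\rho n^{1/3}$, and divide time into blocks of even length asymptotic to $\Lambda R^2/\sigma^2$. For large $n$, the second bound holds for $S/R$ over one block, with $c/2$ in place of $c$. It holds uniformly in the starting state and value, as one sees by applying (i) along convergent sequences of starting values. Multiplying over blocks, the probability that $|S_i|\le R/2$ for all $i\le n$ is at least
$$\exp\Big(-(1+o(1))\,\frac{\sigma^2n}{R^2}\Big(\lambda+\frac{\log(2/c)}{\Lambda}\Big)\Big).$$
Here $\Lambda$ may be arbitrarily large. Finally, the last $\ell$ steps can take the chain to $x^\circ$ with probability at least $\alpha^\ell$. They change $S$ by a bounded amount, which is absorbed by an arbitrarily small decrease in $\rho$. ∎

*Proof of Proposition 1.* Fix the stream and the path. The conditions $u_i\in I(x_i,x_{i+1})$ involve only $u_0$ for even $i$, and only $y_0$ for odd $i$. The starting points that produce the path therefore form a product set. On its first factor, the map from $u_0$ to the coordinate descended from it at time $i$ is one-to-one, has slope $e^{-S_i}$, and takes values in $[0,1)$. This factor thus has length at most $e^{\min S}$, where extrema are over $i\le n$. The second factor likewise has length at most $e^{-\max S}$. Hence $p_n\le e^{-R_n}$.

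Each $z_i$ is uniform, so almost surely $\inf_i\,(i+1)^2\min(z_i,1-z_i)>0$. For some random $c>0$, the values $y_0,u_0,\ldots,u_{n-1}$ are then all more than $c/n^2$ from the ends of their intervals. By (3), no displacement with $|a|\le cn^{-2}e^{\min S}$ and $|b|\le cn^{-2}e^{-\max S}$ changes the path. Hence $p_n\ge c^2n^{-4}e^{-R_n}$. The limit law follows from Lemma 5(i). ∎

## Appendix B: Proof that convergence is no faster than stated

Fix a state $x^\circ$ with $\nu(x^\circ)\ne\pi(x^\circ)$. Given $R>0$, put $q=\lceil4ne^{R/2}/\alpha\rceil$, and cut each sheet into a $q\times q$ grid of equal rectangles. Call these cells $C_1,C_2,\ldots$, and define
$$G=\sum_j1_{C_j}\otimes1_{C_j},\qquad Z=\langle F,P^nG\rangle=\sum_jE\Big[\Big(\int f(\omega_0)1_{C_j}(\omega_n)\,d\mu(\omega_0)\Big)^2\Big].$$

For a run started from $\mu$, let $\mathcal E$ be the event that

- $x_0=x^\circ$;
- $|S_n-S_i|\le R/2$ for all $i\le n$;
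- $\min(z_i,1-z_i)\ge1/(4n)$ for all $i<n$.

Given the path, the last condition has probability at least $1/2$.

On $\mathcal E$, every point of the cell containing $\omega_n$ has the same past path as $\omega_n$. To see this, undo the transitions one at a time. Removing $s_i$ from $u_{i+1}$ leaves a point whose relative position in $\widetilde I(x_{i+1},x_i)$ is $z_i$, so it is at least $\alpha/(4n)$ from both ends. By (3), the displacement of the other point at this time is less than $e^{R/2}/q\le\alpha/(4n)$. The same branch of $\Phi^{-1}$ therefore applies to both.

On any such cell, $f(\omega_0)$ has the constant non-zero value $\nu(x^\circ)/\pi(x^\circ)-1$. Every cell has area at least $\alpha/q^2$. For each stream, the cells of this kind have total area at least $\Pr(\mathcal E\mid s)$. It follows that
$$Z\ \ge\ c\,q^{-2}\Pr(\mathcal E).\tag{7}$$

Form a set $A$ by including each cell independently with probability $1/2$. Since $\int f\,d\mu=0$, the average of (6) over $\phi=1_A$ is $Z/4$. Thus $\varepsilon_n\ge Z/4$.

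If $T$ is reversible, then $Z=\langle P^nF,G\rangle$. Since $\|G\|_2^2=\sum_j\mu(C_j)^2\le q^{-2}$, equation (6) and the Cauchy–Schwarz inequality give
$$4\|f\|_\infty^2\,\delta_{2n}\ \ge\ \langle F,P^{2n}F\rangle=\|P^nF\|_2^2\ \ge\ q^2Z^2\ \ge\ c\,q^{-2}\Pr(\mathcal E)^2.\tag{8}$$

If $\sigma=0$, then $S$ is bounded. We may take $R$ constant, with $q=O(n)$ and $\Pr(\mathcal E)\ge\alpha/2$. This proves Theorem 2(c). It also proves (a) and (b) in this case, since $\kappa=0$ and both errors are at most one.

If $\sigma>0$, take $R=\rho n^{1/3}$. The reversed path is a chain with matrix $\widetilde T$, whose alternating sums are $\pm(S_n-S_{n-i})$. Lemma 5(iii), applied to $\widetilde T$, gives $\Pr(\mathcal E)\ge\exp(-(\lambda\sigma^2/\rho^2+o(1))n^{1/3})$. With the best $\rho$, (7) gives the lower bound in (a). In (8) the coefficient of $-n^{1/3}$ in the exponent is $\rho+2\lambda\sigma^2/\rho^2+o(1)$, and the minimum over $\rho$ is $2^{1/3}\kappa$. So for reversible $T$,
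$$\langle F,P^{2n}F\rangle\ \ge\ \exp\big(-(\kappa+o(1))(2n)^{1/3}\big),\tag{9}$$
which gives the lower bound in (b). ∎

## Appendix C: Proof that chains sharing a stream are jointly ergodic

From here on, assume $\sigma>0$. It is convenient to begin a run from $\omega$ with an extra uniform shift, so that $\omega_0=\theta_{s_{-1}}\omega$, where $s_{-1}$ is common to all chains. With this convention, $P^tG(\omega,\bar\omega)=E[G(\omega_t,\bar\omega_t)]$ for $t\ge1$. From any starting point, the distribution of $\omega_\ell$ is at least $\alpha^\ell\mu$.

The proof of Theorem 3 begins with the classical reduction of weak mixing to the absence of finite-dimensional invariant subspaces. Define $U$ and $\Pi$ for $K$ points as for two. Suppose that $G\in L^2(\mu^K)$ is fixed by the transition operator $U\Pi$, or by $\Pi U\Pi$. An orthogonal projection preserves the norm only of vectors that it fixes, so in either case $\Pi G=G$ and $UG=G$. Thus $G$ is invariant when $\Phi$, or any $\theta_s$, is applied to all $K$ points.

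If $G$ is not constant, we may suppose that it depends on its first argument. Subtract its average over that argument. The result is the kernel of a non-zero Hilbert–Schmidt operator $A$ from $L^2(\mu^{K-1})$ to $L^2(\mu)$. The compact operator $AA^*$ commutes with composition by $\Phi$ and by every $\theta_s$. An eigenspace for a positive eigenvalue is therefore finite-dimensional, invariant under these maps, and orthogonal to the constants.

Collect an orthonormal basis of this space into a vector-valued function $\psi$. Then $\psi\circ\Phi=O\psi$ and $\psi\circ\theta_s=O_s\psi$, for orthogonal matrices $O$ and $O_s$. The map $s\mapsto O_s$ is a continuous homomorphism, and hence is smooth. The function $O_{-u}\psi(x,u,y)$ is invariant under shifts, so $\psi$ has a version of the form $O_u\psi_0(x,y)$. Let $v$ be the Euclidean norm of $\partial\psi/\partial u$.

For a fixed stream, $\psi(\omega_n)$ is almost everywhere a fixed orthogonal matrix times $\psi(\omega_0)$. Both are piecewise smooth in $u_0$. Differentiating and using (3), we get for even $n$ that
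$$v(\omega_n)\,e^{-S_n}=v(\omega_0)\qquad\text{almost surely.}$$
In a run started from $\mu$, the variables $v(\omega_n)$ and $v(\omega_0)$ have the same distribution. For every $R$, it follows that
$$\mu(v>0)\ \le\ \Pr(|S_n|\le2R)+2\,\mu(v>0,\ |\log v|>R).$$
Let $n\to\infty$, using Lemma 5(i), and then let $R\to\infty$. This shows that $v=0$ almost everywhere, so every $O_s$ is the identity.

Consequently $\psi(\omega_\ell)=O^\ell\psi(\omega)$ almost surely, for almost every starting point $\omega$. The right side does not depend on the stream, while the distribution of $\omega_\ell$ is at least $\alpha^\ell\mu$. So $\psi$ is constant, which contradicts its orthogonality to the constants. ∎

## Appendix D: Proof that nearby chains eventually forget each other

Let $\mathcal F_i$ be generated by the starting points and the shifts $s_{-1},\ldots,s_{i-2}$. It determines all paths up to time $i$, and all extended states at time $i$ apart from the common shift $s_{i-1}$. In each chain, $u_i$ is uniform given $\mathcal F_i$. The process $M$ of each chain is therefore a martingale for this common filtration.

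For a displacement $d\ne0$, define $d_i$ for all $i$ by (3), using the path of the first chain. Put
$$\zeta=\min\{i:\ u_i+a_i\notin I(x_i,x_{i+1})\},\qquad \tau_r=\min\{i:\ |d_i|\ge r\},$$
where the sum $u_i+a_i$ is not reduced modulo one. A second chain started at $\omega+d\in\Omega$ satisfies $\bar\omega_i=\omega_i+d_i$ for $i\le\zeta$. The event $\{\zeta\ge i\}$ belongs to $\mathcal F_i$, and
$$\Pr(\zeta=i\mid\mathcal F_i)\le|\mathcal X|\,|d_i|.\tag{10}$$
By Lemma 5(i), $\tau_r$ is almost surely finite.

**Lemma 6.** *For every starting point, every $d\ne0$, and every $r>0$, we have $\Pr(\zeta<\tau_r)\le Cr$.*

*Proof.* We may suppose $|d|<r$. The quantity $W_i=|a|e^{-M_i}+|b|e^{M_i}$ is within constant factors of $|d_i|$. Given $\mathcal F_i$, the increment $M_{i+\ell}-M_i$ has one of finitely many distributions, each with mean zero and positive variance. Strict convexity gives $E[W_{i+\ell}\mid\mathcal F_i]\ge(1+c)W_i$. Up to the first multiple of $\ell$ that is at least $\tau_r$, we have $W_i\le Cr$. Telescoping therefore gives
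$$c\sum_{j\ge0}E\big[W_{j\ell}\,1\{j\ell<\tau_r\}\big]\le Cr.$$
Hence $E\sum_{i<\tau_r}|d_i|\le Cr$, and (10) finishes the proof. ∎

Call several chains *locked from time $t$* if, for each $i\ge t$, they all have the same value of $m_i$. Call them *eventually locked* if this holds for some $t$. For a tuple $Y$ of distinct starting points, let $L(Y)$ be the probability that the chains are locked from time zero. This is unchanged by a common shift of the points.

**Lemma 7.** *There are $r_0\in(0,1/2)$ and $p_0>0$ such that $L(\omega,\omega+d)\le1-p_0$ whenever $0<|d|\le r_0$ and both points lie in $\Omega$.*

*Proof.* Since $\sigma>0$, there is a state $x^*$ for which $m(x^*,\cdot)$ is not constant on the possible transitions. Two adjacent non-empty intervals $I(x^*,\cdot)$ then have different values of $m$.

Put $\tau=\tau_{r_0}$, so that $r_0\le|d_\tau|\le r_0/\alpha$. For small $r_0$, Lemma 6 gives $\Pr(\zeta\ge\tau)\ge1/2$. Condition on $\mathcal F_\tau$, and suppose $\zeta\ge\tau$. Choose $j\in\{\ell,\ell+1\}$ so that the larger component of $d_\tau$ is in the $u$ position at time $\tau+j$. Then
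$$\alpha^{\ell+1}r_0\ \le\ |a_{\tau+j}|\ \le\ \alpha^{-\ell-2}r_0.$$
The conditional probability that $x_{\tau+j}=x^*$ is at least $\alpha^{\ell+1}$. By (10), the conditional probability that $\zeta<\tau+j$ is at most $Cr_0$. Take $r_0$ small enough that $Cr_0\le\alpha^{\ell+1}/2$ and $\alpha^{-\ell-2}r_0\le\alpha$.

If $x_{\tau+j}=x^*$ and $\zeta\ge\tau+j$, the two values of $u$ fall one in each of the adjacent intervals with probability at least $|a_{\tau+j}|$. So we may take $p_0=\alpha^{2\ell+2}r_0/4$. ∎

Symmetries of $T$ might keep some distant pairs locked for ever. The next lemma shows that nearby chains do not fall into such a state. It uses a set of maximal size, in the spirit of arguments for synchronizing automata (Friedman, 1990), and avoids any classification of the symmetries.

**Lemma 8.** *For almost every $\omega$, only finitely many points are eventually locked with $\omega$ with positive probability. None of them has the form $\omega+d$ with $0<|d|\le r_0$.*

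*Proof.* Any large enough set of points contains two on the same sheet within distance $r_0$. By Lemma 7, there is therefore a largest $k\ge1$ such that the supremum of $L$ over $k$-tuples of distinct points equals one.

First, no $k+1$ distinct points are eventually locked with positive probability. Suppose that they were locked from time $t$ with positive probability, and let $Y_i$ be their configuration at time $i$. For $i\ge t$,
$$L(Y_i)\ \ge\ \Pr(\text{locked from time }t\mid\mathcal F_i).$$
By Lévy's zero–one law, the right side tends to one with positive probability. The points of $Y_i$ are distinct, since the maps are bijections. This contradicts the choice of $k$.

Second, for every $\epsilon>0$, almost every $\omega$ is the first point of a $k$-tuple with $L>1-\epsilon$. Let $\Omega_\epsilon$ be the set of such first points. It is the projection of a Borel set, so it is measurable for every Borel probability measure. Run a $k$-tuple $Y$ with $L(Y)>1-\epsilon'$ for $\ell$ steps. Since $E[L(Y_\ell)]\ge L(Y)$, Markov's inequality gives
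$$\alpha^\ell\mu(\Omega\setminus\Omega_\epsilon)\ \le\ \Pr\big(L(Y_\ell)\le1-\epsilon\big)\ \le\ \epsilon'/\epsilon.$$
Letting $\epsilon'\to0$ proves the claim.

Now take $\omega\in\bigcap_j\Omega_{1/j}$, and suppose that $\bar\omega$ is eventually locked with $\omega$ with probability $p>0$. Let $Y$ be any $k$-tuple containing $\omega$ with $L(Y)>1-p$. Then $Y$ and $\bar\omega$ are together eventually locked with positive probability, so by the first claim $\bar\omega$ belongs to $Y$.

Any finite collection of such points $\bar\omega$ thus lies in a single $k$-tuple, so there are at most $k$ of them. Also $L(\omega,\bar\omega)\ge L(Y)$, which can be arbitrarily close to one. By Lemma 7, $\bar\omega$ is not of the form $\omega+d$ with $0<|d|\le r_0$. ∎

Let $Q$ be the operator that centres a function on $\Omega^2$ in each argument:
$$QG(\omega,\bar\omega)=G(\omega,\bar\omega)-\int G(\cdot,\bar\omega)\,d\mu-\int G(\omega,\cdot)\,d\mu+\int G\,d\mu^2.$$
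It is an orthogonal projection that commutes with $P$, and it has norm at most $4$ on $L^1$ and $L^\infty$. Below, operators act pointwise on bounded Borel functions, and a function of $(\omega,\omega+d)$ is taken to be zero when $\omega+d\notin\Omega$. I write $\|\cdot\|_{p\to p'}$ for the operator norm from $L^p(\mu^2)$ to $L^{p'}(\mu^2)$.

**Lemma 9.** *For every $r\in(0,r_0)$,*
$$\xi_t(r)=\sup_{r\le|d|\le r_0}\ \sup_{|G|\le1}\ \int\big|P^tQG(\omega,\omega+d)\big|\,d\mu(\omega)\ \longrightarrow\ 0\qquad\text{as }t\to\infty.$$

*Proof.* Call a pair of paths *spread at time $t$* if $S_i-\bar S_i$ is non-constant over the even $i\le t$, and also non-constant over the odd $i\le t$. Let
$$H_tG(\omega,\bar\omega)=E\big[G(\omega_t,\bar\omega_t)\,1\{\text{spread at time }t\}\big],\qquad \chi_t=1-H_t1.$$

*Step 1: Spread pairs have a bounded density.* Fix the starting points, both paths, and the integers subtracted in all reductions modulo one. For a given $t$ there are boundedly many choices of paths and integers. The four final coordinates are then affine functions of $s_{-1},\ldots,s_{t-1}$.

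For even $i$, the shift $s_{i-1}$ affects only the two coordinates descended from $u_0$ and $\bar u_0$, with coefficients $e^{S_i-S_t}$ and $e^{\bar S_i-\bar S_t}$. For odd $i$, it affects only the other two, with coefficients $e^{S_t-S_i}$ and $e^{\bar S_t-\bar S_i}$. The linear part thus depends only on the paths, and has rank four if they are spread. So $H_t$ has a kernel with respect to $\mu^2$ that is bounded by some constant $c_t$. In particular $|H_tG|\le c_t\|G\|_1$ everywhere, and $H_t$ is Hilbert–Schmidt.

*Step 2: Pairs become spread.* The martingale $M-\bar M$ has increments in a finite set. If it converges, its increments are eventually zero, so the chains are eventually locked. Otherwise it is almost surely unbounded. Then $S-\bar S$, which has bounded increments, is unbounded along both even and odd times, so the paths are eventually spread.

By Lemma 8, $\|\chi_t\|_1\to0$, and $\int\chi_t(\omega,\omega+d)\,d\mu(\omega)$ decreases to zero for each $d$ with $0<|d|\le r_0$.

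This integral is continuous in $d$. Indeed, it is the average over streams of a finite sum of terms $\int1_A(\omega)1_{\bar A}(\omega+d)\,d\mu(\omega)$, where $A$ and $\bar A$ are the sets of starting points that produce two given paths. These terms are bounded, and are continuous because translation is continuous in $L^1$. By Dini's theorem, the convergence to zero is uniform on $r\le|d|\le r_0$.

*Step 3: The norm $\gamma_t=\|P^tQ\|_{\infty\to1}$ tends to zero.* For $\phi,\psi\in L^2(\mu)$, the quantity $V_t(\phi,\psi)=\langle\phi\otimes\phi,P^tQ(\psi\otimes\psi)\rangle$ is a mean square over streams, as in (6). The Cauchy–Schwarz inequality gives
$$\big|\langle\phi\otimes\phi',P^tQ(\psi\otimes\psi')\rangle\big|\ \le\ \tfrac12\big(V_t(\phi,\psi)+V_t(\phi',\psi')\big).$$
By Appendix C, $P$ fixes only constants. The mean ergodic theorem then shows that the Cesàro averages of the right side tend to zero.

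For fixed $j$, the operator $H_j$ is a norm limit of finite sums of rank-one operators built from product functions. Hence the Cesàro averages over $t$ of $\|H_jP^tQH_j\|_{2\to2}$ tend to zero as well. Since $\|P^j-H_j\|_{\infty\to1}\le\|\chi_j\|_1$, we have
$$\gamma_{t+2j}\ \le\ \|H_jP^tQH_j\|_{2\to2}+8\|\chi_j\|_1.$$
The sequence $\gamma_t$ is non-increasing, so its limit is at most $8\|\chi_j\|_1$ for every $j$. By Step 2, the limit is zero.

*Step 4.* For $t>j$ and $|G|\le1$, Step 1 gives $|P^tQG|\le c_j\gamma_{t-j}+4\chi_j$ everywhere. Integrate this over the pairs $(\omega,\omega+d)$. Let $t\to\infty$ using Step 3, and then let $j\to\infty$ using Step 2. ∎

## Appendix E: Proof that convergence is as fast as stated

Choose an integer $q$ with $1/(\alpha q)\le r_0$, for the values of $r_0$ belonging to both $T$ and $\widetilde T$. Cut each non-empty rectangle $\{x\}\times I(x,x')\times[0,\pi(x))$ into a $q\times q$ grid of equal *pieces*. The total number of pieces, $N$, depends only on $T$.

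Let $D$ be multiplication by the indicator that two points lie in the same piece. Let $D_R$ require in addition that their depth, $-\log|ab|$, is at most $R$. Put
$$\widehat P=\Pi DU\Pi,\qquad \widehat P_R=\Pi D_RU\Pi,\qquad B=P^tQ.$$

**Lemma 10.** *There are numbers $\eta_t\to0$ such that, for every $R>0$, both $\|\widehat P_RB\|_{\infty\to\infty}$ and $\|B\widehat P_R\|_{1\to1}$ are at most*
$$\beta_R=8\exp(-\lambda\sigma^2t/R^2)+\eta_t.$$

*Proof.* Take $|G|\le1$, and evaluate $\widehat P_RBG$ at a given pair. The first shift makes the first point's $u$ uniform, and leaves the displacement unchanged. Condition on the transition that this point then makes under $\Phi$. Its new $y$ is uniform, and determines whether the indicator $D_R$ was one. If it was, the pair is now $(\omega,\omega+d)$ for a non-random $d=(a,b)$ with $|d|\le r_0$ and $-\log|ab|\le R$.

So it suffices to bound $|E[w\,QG(\omega_t,\bar\omega_t)]|$ for a run from $(\omega,\omega+d)$. Here the $y$ coordinate of $\omega$ is uniform, and $w\in\{0,1\}$ is a function of this coordinate that vanishes unless $\omega+d\in\Omega$.

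Fix $0<r<\alpha r_0$ and $t_0\ge1$. Put $\tau=\tau_r$, so that $r\le|d_\tau|\le r_0$. There are three cases.

1. Suppose $\tau>t-t_0$. By (3), $\log|a|<S_i<-\log|b|$ for all $i\le t-t_0$. By Lemma 5(ii), this has probability at most $2\exp(-\lambda\sigma^2t/R^2)+o(1)$. Replacing $t-t_0$ by $t$ in the exponential changes it by $o(1)$, uniformly in $R$.

2. Suppose $\tau\le t-t_0$ and $\zeta<\tau$. By Lemma 6, this has probability at most $Cr$.

3. Suppose $\tau=i\le t-t_0$ and $\zeta\ge i$. Conditioning on $\mathcal F_i$ replaces $QG(\omega_t,\bar\omega_t)$ by $P^{t-i}QG(\omega_i,\omega_i+d_i)$. Take absolute values, and then drop the requirements $w=1$ and $\zeta\ge i$. The path $x_0,\ldots,x_i$ determines $d_i$ and whether $\tau=i$. Given this path, $\omega_i$ is uniform on its sheet, with density at most $1/\alpha$. The contribution is therefore at most $\Pr(\tau=i)\,\xi_{t-i}(r)/\alpha$.

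Since $|QG|\le4$, the total is at most
$$8\exp(-\lambda\sigma^2t/R^2)+o(1)+4Cr+\alpha^{-1}\sup_{j\ge t_0}\xi_j(r).$$
Choose $r$ small, then $t_0$ large using Lemma 9, and then $t$ large. This proves the first bound.

For the second, take adjoints. The map $\Phi$ preserves the depth of a pair within a piece, and it carries the pieces for $T$ onto the pieces for $\widetilde T$. Hence $(B\widehat P_R)^*=\Pi U^{-1}D_R\Pi\,(P^*)^tQ$ is exactly the operator $\widehat P_RB$ built from $\widetilde T$. The first bound applies to it, with the same $\sigma$. ∎

We can now prove the upper bound in Theorem 2. The operators $U$, $\Pi$, $Q$, and $D$ all map positive semidefinite kernels to positive semidefinite kernels. If $G$ is such a kernel, so is $N\,DG-G$. This is the pinching inequality of quantum information theory (Hayashi, 2002). To check it, view $G$ as an operator on $L^2(\mu)$, and let $\phi_j$ be the restriction of a function $\phi$ to piece $j$. Then
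$$\langle\phi\otimes\phi,G\rangle=\Big\|\sum_jG^{1/2}\phi_j\Big\|^2\le N\sum_j\|G^{1/2}\phi_j\|^2=N\,\langle\phi\otimes\phi,DG\rangle.$$
It follows that $N\widehat P-P$ also preserves positive semidefiniteness.

Fix $\Lambda>0$ and let $t=\lceil\Lambda n^{2/3}\rceil$. Write $n=(J+1)t+J+n'$ with $0\le n'\le t$. Then $J\sim n^{1/3}/\Lambda$ and $t(J-1)\sim n$. For a Borel set $A$, let $G=P^{n'}(1_A\otimes1_A)$, which is positive semidefinite and bounded by one. Since $QF=F$, replacing $J$ factors of $P$ by $N\widehat P$, one at a time, gives
$$\langle F,P^n(1_A\otimes1_A)\rangle=\langle F,B(PB)^JG\rangle\ \le\ N^J\,\langle F,B(\widehat PB)^JG\rangle.\tag{11}$$

Next, split the right side according to the greatest depth seen at these $J$ times. We have $\widehat P_0=0$, and $\widehat P_R\to\widehat P$ strongly in $L^2$ as $R\to\infty$. Telescoping over integers $R$ gives
$$B(\widehat PB)^J=\sum_{R\ge1}\ \sum_{j=1}^J\ (B\widehat P_{R-1})^{j-1}\ B(\widehat P_R-\widehat P_{R-1})B\ (\widehat P_RB)^{J-j}.$$
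The set of $(a,b)\in[-1,1]^2$ with $|ab|<e^{1-R}$ has area $4Re^{1-R}$. Therefore
$$\|B(\widehat P_R-\widehat P_{R-1})B\|_{\infty\to1}\ \le\ 64\,Re^{1-R}.$$
Use Lemma 10 to bound the factors on its right in $L^\infty$, and those on its left in $L^1$. Since $\beta_R$ increases with $R$, equations (6) and (11) give
$$\varepsilon_n\ \le\ C\,J\,N^J\sum_{R\ge1}R\,e^{-R}\,\beta_R^{\,J-1}.\tag{12}$$

Fix $\rho>0$, and put $R_0=\lceil\rho n^{1/3}\rceil$. For $R\ge R_0$, the quantity $\exp(-\lambda\sigma^2t/R^2)$ is bounded below by a positive constant depending only on $T$, $\Lambda$, and $\rho$. For large $n$ it therefore exceeds $\eta_t$. By (5), for all $R\ge R_0$,
$$e^{-R}\beta_R^{\,J-1}\ \le\ 9^J\exp\Big(-R-\frac{\lambda\sigma^2t(J-1)}{R^2}\Big)\ \le\ 9^J\exp\Big(-\kappa\,\big(t(J-1)\big)^{1/3}\Big).$$
For $R<R_0$, the last bound holds with an extra factor $e^{R_0}$, because $\beta_R\le\beta_{R_0}$. Use these bounds for $R\le n$. The terms with $R>n$ total at most $9^J\sum_{R>n}Re^{-R}$, which is negligible. Substituting in (12), we find that
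$$\limsup_{n\to\infty}\ n^{-1/3}\log\varepsilon_n\ \le\ -\kappa+\rho+\frac{\log(9N)}{\Lambda}.$$
Now let $\rho\to0$ and $\Lambda\to\infty$. Together with Appendix B and the inequality $\delta_n\le|\mathcal X|^2\varepsilon_n/4$, this proves Theorem 2. ∎

## References

Blumenthal, A., Coti Zelati, M., and Gvalani, R. S. (2023) "Exponential mixing for random dynamical systems and an example of Pierrehumbert", *Annals of Probability*, vol. 51. arXiv:2204.13651.

Blumenthal, A. and Zhang, W. (2026) "Mixing and Lyapunov exponents for alternating shear flows", arXiv:2612.40362.

Brown, B. M. (1971) "Martingale central limit theorems", *Annals of Mathematical Statistics*, vol. 42, pp. 59–66.

DeWitt, J. and Dolgopyat, D. (2024) "Expanding on average diffeomorphisms of surfaces: exponential mixing", arXiv:2410.08445.

DeWitt, J. and Dolgopyat, D. (2025) "On equivalence of quenched and annealed statistical properties for conservative IID random dynamical systems", arXiv:2509.04740.

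Diluvi, G. C., Bloem-Reddy, B., and Campbell, T. (2024) "Mixed variational flows for discrete variables", *AISTATS 2024*. arXiv:2308.15613.

Dolgopyat, D., Kaloshin, V., and Koralov, L. (2004) "Sample path properties of the stochastic flows", *Annals of Probability*, vol. 32, pp. 1–27.

Donsker, M. D. and Varadhan, S. R. S. (1979) "On the number of distinct sites visited by a random walk", *Communications on Pure and Applied Mathematics*, vol. 32, pp. 721–747.

Durrett, R. (2019) *Probability: Theory and Examples*, 5th edition, Cambridge University Press.

Friedman, J. (1990) "On the road coloring problem", *Proceedings of the American Mathematical Society*, vol. 110, pp. 1133–1135.

Furstenberg, H. (1963) "Noncommuting random products", *Transactions of the American Mathematical Society*, vol. 108, pp. 377–428.

Hayashi, M. (2002) "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing", *Journal of Physics A*, vol. 35, pp. 10759–10773.

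Mogul'skii, A. A. (1974) "Small deviations in a space of trajectories", *Theory of Probability and Its Applications*, vol. 19, pp. 726–736.

Murray, I. and Elliott, L. T. (2012) "Driving Markov chain Monte Carlo with a dependent random stream", arXiv:1204.3187.

Neal, R. M. (2012) "How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling", arXiv:1205.0070.

Xu, Z. and Campbell, T. (2025) "Asymptotically exact variational flows via involutive MCMC kernels", arXiv:2506.02162.
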